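# Filtering Limitations of Nonlinear Plants on Compact Manifolds under Vanishing Process Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

For a stabilizable and detectable linear plant, the steady-state filtering error tends to that of the noise-free problem as the process noise vanishes. We study this limit for smooth nonlinear plants on compact manifolds, observed in stationarity through white Gaussian noise. We assume that the stationary law approaches its zero-noise limit at a polynomial spatial scale, which holds for the common invariant volume when the drift and the noise fields are divergence-free. Neither hyperbolicity nor ergodicity is required, and the noise may be degenerate. We prove that the limiting total information rate is at most the noise-free rate, and falls short of it by at most the sum of the positive Lyapunov exponents that the noise does not reach. Hence, when the linearized plant is stabilizable, the filtering error converges. In that case the limiting law also satisfies Pesin's entropy formula and, for observable outputs, the state estimation errors converge. Two real-analytic examples show that stabilizability cannot be dropped and that no subpolynomial scale can replace the polynomial one. In both, the noise-free error is positive while the error under vanishing process noise tends to zero.

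## 1. Introduction

An unstable plant cannot be tracked perfectly through a noisy sensor, however weak the disturbances acting on it. For linear time-invariant (LTI) plants this limitation is known exactly. Under stabilizability and detectability, with measurement noise of unit intensity, the mean-square (MS) output error of the Kalman–Bucy filter decreases to twice the sum of the unstable poles as the process noise vanishes (Braslavsky et al., 1999). The same value is obtained without process noise when the initial state is a nondegenerate Gaussian vector. Thus the idealized noise-free model predicts the behavior of a weakly disturbed plant.

Wan, Li and Hovakimyan (2022) expressed this limitation through Duncan's theorem. Let $y$ be the measurement, $x_0$ the initial state, and $w$ the process noise, of intensity $\varepsilon$. The total information rate $\bar I(y;x_0,w)$ is half the steady-state MS error. In their Sections 4.1 and 4.4 they state, for general nonlinear plants, that

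$$\lim_{\varepsilon\to0}\bar I(y;x_0,w)=\bar I(y;x_0), \tag{1.1}$$

where the right side is half the error without process noise. Their justification holds on each finite horizon. Equation (1.1), however, takes the infinite-horizon limit first. In a chaotic plant the noisy and noise-free trajectories separate after a time of order $\log(1/\varepsilon)$, so exchanging the limits requires an argument.

The nonlinear filtering results known to us do not supply one. The approximation theory of Budhiraja and Kushner (1999) assumes a unique invariant law for the signal and filter. This fails for a noise-free plant with positive filtering error, because the point mass at the true state is a second stationary filter. Van Handel (2009b) and Sanz-Alonso and Stuart (2015) study small measurement noise. Lalley and Nobel (2006) treat deterministic plants, and Reddy et al. (2021) obtain small-noise large deviations.

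The closest work concerns the entropy of randomly perturbed dynamics. Kifer (1984) recovered the entropy of a hyperbolic attractor from its small random perturbations. Cowieson and Young (2005) related the continuity of entropy and of Lyapunov exponents to the Sinai–Ruelle–Bowen (SRB) property of zero-noise limits, with applications to partially hyperbolic attractors. These applications use uniformly dominated splittings, which a general Hamiltonian or incompressible flow does not have.

We ask when (1.1) holds without such structure, and by how much it can fail. Our standing assumptions are a smooth plant on a compact manifold and convergence of its stationary law at a polynomial scale; see (A1) and (A2) below. The contributions are as follows.

**(C1)** In the limit, process noise cannot raise the information rate. It can lower the rate by at most the sum of the unreachable positive Lyapunov exponents (Theorem 4.1). Therefore (1.1) holds whenever the linearization is stabilizable. This includes every smooth incompressible flow on a torus with isotropic additive noise. If the output is also observable, the state estimation errors converge (Proposition 4.3). If it is also Lipschitz, the information rate tends to the sum of the positive exponents throughout the range $1\ll s\ll1/\varepsilon$ of signal-to-noise ratios (Proposition 4.4).

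**(C2)** The entropy that the noise creates at its own scale is, asymptotically, visible at a fixed resolution (Theorem 3.3). This is the main step in (C1). It also shows that, under stabilizability, the zero-noise limit satisfies Pesin's entropy formula (Corollary 3.4).

**(C3)** Equation (1.1) is false in general. It fails for an analytic volume-preserving plant that is not stabilizable, and this plant attains the bound in (C1) as the signal-to-noise ratio grows (Proposition 4.6). It also fails for an analytic plant with nondegenerate noise whose stationary law converges at every subpolynomial scale (Proposition 4.7).

Section 2 formulates the problem. Section 3 proves the entropy bound, Section 4 derives the filtering limitations, and Section 5 concludes.

*Notations:* Logarithms are natural. $H$ and $I$ denote Shannon entropy and mutual information. The symbol $y_a^b$ denotes the increments of $y$ on $[a,b]$. The floor of a vector is taken coordinatewise. Constants $C$ depend only on the plant and may change from line to line. We write $\sigma=\sqrt\varepsilon$. Limits as $\varepsilon\to0$ may be taken along any fixed sequence.

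## 2. Preliminaries and Problem Formulation

### 2.1 Continuous-Time Filtering Systems

Consider the plant and measurement channel

$$dx_t=f(x_t)\,dt+\sqrt\varepsilon\sum_{j=1}^r b_j(x_t)\circ dw^j_t,\qquad dy_t=z(x_t)\,dt+dv_t. \tag{2.1}$$

Here $w$ and $v$ are independent standard Brownian motions, and $v$ is independent of the state process. Let $\phi_t$ be the flow of $f$, and put $F=\phi_1$. For $0<\varepsilon\le1$, the state is a two-sided stationary process with marginal $\mu_\varepsilon$. We impose two assumptions.

**(A1)** The state space $M\subset\mathbb R^d$ is a smooth compact manifold without boundary. The vector fields $f,b_1,\dots,b_r$ are smooth, and the vector-valued output $z$ is continuous.

**(A2)** There are a probability measure $\mu$, a number $a\in(0,1/2]$, and couplings $(x,o)$ of $\mu_\varepsilon$ and $\mu$ such that $\mathbb P(|x-o|>\varepsilon^a)\to0$.

We use two standard small-noise estimates (Freidlin and Wentzell, 2012, Chapter 2). First,

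$$\mathbb E\Big[\sup_{0\le\tau\le t}|x_\tau-\phi_\tau(x_0)|^2\,\Big|\,x_0\Big]\le C\varepsilon e^{Ct}. \tag{2.2}$$

Second, for each fixed integer $m$,

$$\frac{x_m-F^mx_0}{\sigma}-\sum_j\int_0^m D\phi_{m-t}(\phi_tx_0)\,b_j(\phi_tx_0)\,dw^j_t\longrightarrow0 \tag{2.3}$$

in mean square, uniformly in $x_0$. Given $x_0$, the sum in (2.3) is Gaussian. Its covariance is the reachability Gramian, denoted $W_m(x_0)$.

By (A2) and (2.2), $\mu$ is invariant under $\phi_t$. On bounded intervals the state process converges in law to $\phi_t(x_0)$ with $x_0\sim\mu$. This limit is our model for $\varepsilon=0$, and we set $\mu_0=\mu$.

**Remark 2.1.** Assumption (A2) holds in each of the following cases.

1. The fields $f,b_j$ preserve a common normalized volume $\mu$, and we take $\mu_\varepsilon=\mu$.
2. The laws $\mu_\varepsilon$ converge to $\mu$ in total variation.
3. The 1-Wasserstein distance between $\mu_\varepsilon$ and $\mu$ is at most a constant times a positive power of $\varepsilon$.

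The third case follows from Markov's inequality. It occurs if some fixed initial law relaxes to $\mu_\varepsilon$ at rate $Ce^{-ct}$ in that distance, uniformly in $\varepsilon\in[0,1]$. Indeed, the distance between $\mu_\varepsilon$ and $\mu$ is then at most $2Ce^{-ct}+C\sigma e^{Ct}$ for every $t$.

### 2.2 Lyapunov Exponents and Stabilizability

Let $\lambda_i(x)$ be the Lyapunov exponents of $(F,\mu)$, counted with multiplicity, and let $h(\mu)$ be its Kolmogorov–Sinai entropy. Ruelle's inequality (Ruelle, 1978) states that

$$h(\mu)\le\Lambda:=\int\sum_i\max\{\lambda_i(x),0\}\,d\mu(x). \tag{2.4}$$

The controllable subspace of the linearized plant is

$$R(x)=\operatorname{span}\{D\phi_t(x)^{-1}b_j(\phi_tx):t\ge0,\ 1\le j\le r\}.$$

It satisfies $DF\,R(x)\supset R(Fx)$. Since $\mu$ is invariant, the dimensions agree almost everywhere, so $R$ is an invariant subbundle. Define $\Lambda_R$ as in (2.4), using the exponents of $DF$ restricted to $R$. Then $\Lambda-\Lambda_R$ is the mean sum of the positive exponents on $TM/R$.

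**Definition 2.2.** The plant is *stabilizable* if $\Lambda_R=\Lambda$. The output is *observable* if $x\mapsto(z(\phi_tx))_{t\ge0}$ is injective on $M$.

Differentiation at $t=0$ shows that $R(x)$ contains the brackets $\mathrm{ad}_f^kb_j(x)$, $k\ge0$. Hence the plant is stabilizable if these span $T_xM$ almost everywhere. This is the analogue of the Kalman rank condition.

### 2.3 Information Theory

Put

$$\mathrm{mse}_\varepsilon(t)=\mathbb E\big|z(x_0)-\mathbb E[z(x_0)\mid y_{-t}^0]\big|^2 .$$

This function decreases to the steady-state error $\mathrm{mse}_\varepsilon(\infty)$. Write $x$ for the whole state path. Duncan's theorem (Duncan, 1970; Kadota et al., 1971) and stationarity give

$$I(y_0^t;x_0,w_0^t)=I(y_0^t;x)=\frac12\int_0^t\mathrm{mse}_\varepsilon(\tau)\,d\tau. \tag{2.5}$$

The total information rate therefore exists and equals

$$\bar I_\varepsilon=\tfrac12\mathrm{mse}_\varepsilon(\infty)=\inf_{t>0}\frac{I(y_0^t;x)}t. \tag{2.6}$$

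In this notation, (1.1) reads $\bar I_\varepsilon\to\bar I_0$.

Let $U$ be a finite-valued function of the path, and let $\hat z_\tau$ be determined by $U$. The chain rule and Duncan's theorem, applied conditionally on $U$, give

$$I(y_0^t;x)\le I(y_0^t;U)+\frac12\int_0^t\mathbb E|z(x_\tau)-\hat z_\tau|^2d\tau. \tag{2.7}$$

Call a finite Borel partition $\mathcal P$ of $M$ *regular* if its cells have $\mu$-null boundaries. Regular partitions of arbitrarily small diameter exist. Let $A_i=\mathcal P(x_i)$ be the cell containing $x_i$, and set

$$h_\varepsilon(\mathcal P)=\lim_{n\to\infty}\frac{H(A_0^{n-1})}n=\inf_n\frac{H(A_0^{n-1})}n .$$

**Lemma 2.3.** *Assume (A1) and (A2). Fix a regular partition, a continuous function $g$, and finite $n,t$. As $\varepsilon\to0$, the quantities*

$$H(A_0^{n-1}),\qquad H(A_0^{n-1}\mid y_0^n),\qquad \mathbb E\big|g(x_0)-\mathbb E[g(x_0)\mid y_{-t}^0]\big|^2$$

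*converge to their values at $\varepsilon=0$.*

**Proof.** Realize the state paths on one probability space so that they converge almost surely, uniformly on the relevant interval. Adjoin an independent Brownian motion $y$. Model (2.1) is obtained by weighting with the density $\exp(\int z^\top dy-\frac12\int|z|^2d\tau)$. These densities converge in probability and have mean one, so they converge in $L^1$.

The labels $A_i$ eventually equal their limits, almost surely. Thus the joint law of the labels and $y$ converges in total variation, which proves the first two claims. The risks of all estimators bounded by $\|g\|_\infty$ converge uniformly, which proves the third. ∎

## 3. Entropy Rate under Vanishing Process Noise

Both $\bar I_\varepsilon$ and $h_\varepsilon(\mathcal P)$ are infima of finite-horizon quantities, so upper bounds pass to the limit. The difficulty is the lower bound. We first find entropy at the scale $\sigma$ of the noise, and then transfer it to a fixed scale.

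### 3.1 Entropy at the Scale of the Noise

For an integer $m\ge1$, define

$$U_k=\lfloor x_{km}/\sigma\rfloor\in\mathbb Z^d .$$

Choose a point of $M$ in each grid cube that meets $M$. Let $\hat x_k$ be the chosen point in the cube indexed by $U_k$.

**Lemma 3.1.** *Under (A1) and (A2),*

$$\liminf_{m\to\infty}\ \liminf_{\varepsilon\to0}\ \frac1mH(U_1\mid x_0)\ge\Lambda_R.$$

**Proof.** A Gaussian vector with covariance $W$ lies in any given ball of radius $\sqrt d+1$ with probability at most $C\det(I+W)^{-1/2}$. This follows by treating each coordinate in an eigenbasis of $W$. By (2.3), uniformly in $x_0$,

$$\max_u\mathbb P(U_1=u\mid x_0)\le C\det(I+W_m(x_0))^{-1/2}+o(1).$$

Entropy is at least minus the logarithm of the largest probability. Since $W_m$ is continuous,

$$\liminf_{\varepsilon\to0}H(U_1\mid x_0)\ge\frac12\int\log\det(I+W_m)\,d\mu-C.$$

Write $W_m=DF^mG_m(DF^m)^\top$, where

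$$G_m(x)=\sum_j\int_0^m\big(D\phi_t(x)^{-1}b_j(\phi_tx)\big)\big(D\phi_t(x)^{-1}b_j(\phi_tx)\big)^\top dt.$$

The matrices $G_m(x)$ increase with $m$, and their range is eventually $R(x)$. For large $m$ they therefore dominate $c(x)$ times the orthogonal projection onto $R(x)$, with $c(x)>0$. Hence

$$\det(I+W_m(x))\ge\prod_i\big(1+c(x)s_{i,m}^2\big),$$

where $s_{i,m}$ are the singular values of $DF^m|_{R(x)}$. By Oseledets' theorem, the numbers $m^{-1}\log s_{i,m}$ converge to the exponents on $R$. Fatou's lemma completes the proof. ∎

### 3.2 A Dissipation Inequality for Nearby Trajectories

Fix $\gamma\in(0,1)$ that is $\mu$-almost nowhere a Lyapunov exponent. This excludes only countably many values. The following storage function is built from the Lyapunov norms of Pesin (1977). The use of sign-indefinite Lyapunov functions follows Lewowicz (1980).

**Lemma 3.2.** *On an invariant set of full $\mu$-measure there are a measurable function $l\ge1$ and a measurable family of positively homogeneous functions $p_x:\mathbb R^d\to\mathbb R$ with the following properties, for some constant $\kappa>0$.*

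*(i) The function $p_x$ is $l(x)$-Lipschitz. Moreover, $|\log l(Fx)-\log l(x)|\le C$ and $n^{-1}\log l(F^nx)\to0$.*

*(ii) If $\xi,\xi'\in M$ are within distance $\kappa/l(x)$ of $x$, then*

$$p_{Fx}(F\xi'-F\xi)\ge e^\gamma p_x(\xi'-\xi)+\tfrac12|\xi'-\xi|. \tag{3.1}$$

**Proof.** Split $u\in T_xM$ as $u^++u^-$ along the Oseledets spaces with exponents above and below $\gamma$. The series

$$S_x^+(u)=\sum_{j\ge1}e^{\gamma(j-1)}|DF^{-j}u^+|,\qquad S_x^-(u)=\sum_{j\ge0}e^{-\gamma(j+1)}|DF^ju^-|$$

converge and define seminorms. Set $p_x=S_x^+-S_x^-$. Shifting the indices gives

$$p_{Fx}(DFu)=e^\gamma p_x(u)+|u^+|+|u^-|\ge e^\gamma p_x(u)+|u|. \tag{3.2}$$

Extend $p_x$ to $\mathbb R^d$ by composing with the orthogonal projection $\Pi_x$ onto $T_xM$. Let $l(x)$ be the larger of $1$ and the maximum of $S_x^++S_x^-$ on unit tangent vectors. Then $p_x$ is $l(x)$-Lipschitz.

Passing from $(x,u)$ to $(Fx,DFu)$ applies $DF$ once to the vector in each term of both series. Hence $\log l\circ F-\log l$ is bounded. By Birkhoff's theorem, $n^{-1}\log l(F^nx)$ converges almost everywhere. By invariance it tends to zero in probability, so its limit is zero. This proves (i).

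For (ii), put $u=\xi'-\xi$ and $\rho=\kappa/l(x)$. Smoothness gives

$$|u-\Pi_xu|+|F\xi'-F\xi-DF(x)\Pi_xu|\le C\rho|u|.$$

By (i) and (3.2), the left side of (3.1) is at least $e^\gamma p_x(u)+(1-C\kappa)|u|$. Choose $\kappa$ small. ∎

### 3.3 Entropy at a Fixed Scale

**Theorem 3.3.** *Under (A1) and (A2),*

$$\Lambda_R\le\sup_{\mathcal P\ \mathrm{regular}}\ \liminf_{\varepsilon\to0}h_\varepsilon(\mathcal P)\le h(\mu). \tag{3.3}$$

**Proof.** Lemma 2.3 gives $\limsup h_\varepsilon(\mathcal P)\le h_0(\mathcal P)\le h(\mu)$. For the lower bound, fix $\gamma$ as in Section 3.2. Constants $C_\gamma$ may depend on $\gamma$, $\mu$ and $a$, but not on $m$ or $\varepsilon$. We keep $m$ fixed while $\varepsilon\to0$.

*Step 1: choice of the partition.* Following Mañé (1981), we use cells of variable size. Partition the full-measure set of Lemma 3.2 according to $j(x)=\lceil\log l(x)\rceil$. Subdivide level $j$ by grid cubes of diameter $\kappa e^{-j}/2$. The resulting countable partition $\mathcal Q$ satisfies

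$$\operatorname{diam}\mathcal Q(x)\le\frac{\kappa}{2l(x)}. \tag{3.4}$$

The map $F$ is Lipschitz and $j(Fx)-j(x)$ is bounded. Thus, given $\mathcal Q(x)$, there are boundedly many possibilities for $\mathcal Q(Fx)$. Numbering them gives a finite-valued measurable function $\chi$ such that $\mathcal Q(x)$ and $\chi(Fx)$ determine $\mathcal Q(Fx)$. Choose a regular partition $\mathcal P$ so fine that

$$H_\mu(\chi\mid\mathcal P)\le\gamma. \tag{3.5}$$

*Step 2: reference orbits.* Divide time into blocks of length

$$\ell=m\lfloor c\log(1/\varepsilon)/m\rfloor .$$

For each $k\ge0$, use (A2) and fresh independent randomness to draw a point $o_k\sim\mu$ coupled with $x_{k\ell}$. If $c>0$ is small enough, depending only on $a$ and the plant, then (2.2) and the Lipschitz bound on $F$ show that

$$\max_{0\le i\le\ell}|x_{k\ell+i}-F^io_k|\le\varepsilon^{a/2} \tag{3.6}$$

with probability tending to one. Put $\bar x_{k\ell+i}=F^io_k$ for $0\le i<\ell$. Each $\bar x_i$ has law $\mu$.

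Let $B=\lceil1/(\gamma c)\rceil$. This integer is independent of $\varepsilon$, and for small $\varepsilon$,

$$e^{-\gamma B\ell}\le\sigma. \tag{3.7}$$

The theorems of Lusin and Egorov give a compact subset $K$ of the full-measure set with $(2B+3)\mu(K^c)\le\gamma/3$ and the following properties:

- $l$ is bounded on $K$;
- $i^{-1}\log l(F^ix)\to0$ uniformly on $K$;
- $x\mapsto p_x$ is continuous on $K$, for the supremum norm on the unit sphere.

For $x\in K$ and small $\varepsilon$, it follows that

$$l(F^ix)\le C_\gamma e^{\gamma i/2}\quad(i\ge0),\qquad \varepsilon^{a/2}\le\frac{\kappa}{2l(F^ix)}\quad(0\le i\le\ell). \tag{3.8}$$

Call block $k$ *good* if (3.6) holds and both $o_k$ and $F^\ell o_k$ lie in $K$. Define

$$V_k=\big(\mathcal Q(F^io_k)\big)_{0\le i<\ell}\quad\text{if }o_k\in K,$$

and let $V_k$ be a null symbol otherwise.

Only finitely many cells of $\mathcal Q$ meet $K$. Hence $V_0$ is determined by a variable with at most $C_\gamma$ values and by the labels $\chi(\bar x_i)$, $1\le i<\ell$. Since $\mathcal P$ is regular, (3.6) gives $\mathbb P(\mathcal P(\bar x_i)\ne A_i)\to0$, uniformly in $i<\ell$. Fano's inequality and (3.5) yield

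$$H(V_0\mid A_0^{\ell-1})\le C_\gamma+\ell(\gamma+o(1))\le2\gamma\ell \tag{3.9}$$

for small $\varepsilon$.

*Step 3: the future itinerary locates the present state.* We claim that, for small $\varepsilon$, every $k\ge0$, and $j=\lfloor km/\ell\rfloor$,

$$H(U_{k+1}\mid U_k,V_j,\dots,V_{j+B})\le C\gamma m+C_\gamma. \tag{3.10}$$

The construction is stationary under shifts by $\ell$, so we may take $j=0$. Put

$$t=km,\qquad n=(B+1)\ell,\qquad \nu_i=|x_{i+1}-Fx_i|/\sigma.$$

By (2.2), $\mathbb E\nu_i\le C$. Let $\Omega_0$ be the event that blocks $0,\dots,B$ are good, that $\bar x_t\in K$, and that

$$\sum_{i\ge t}e^{-\gamma(i-t)/2}\nu_i\le L.$$

Choose $L$ large, depending on $\gamma$. Markov's inequality and the choice of $K$ give $\mathbb P(\Omega_0^c)\le\gamma$ for small $\varepsilon$.

Consider two outcomes in $\Omega_0$ with the same values of $U_k,V_0,\dots,V_B$. Mark the second by primes and set $u_i=x_i'-x_i$. For $t\le i<n$, the points $\bar x_i$ and $\bar x_i'$ lie in the same cell of $\mathcal Q$. By (3.4), (3.6) and (3.8), both $x_i$ and $x_i'$ are within $\kappa/l(\bar x_i)$ of $\bar x_i$. Lemma 3.2 gives

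$$p_{F\bar x_i}(u_{i+1})\ge e^\gamma p_{\bar x_i}(u_i)+\tfrac12|u_i|-\sigma\,l(F\bar x_i)(\nu_i+\nu_i'). \tag{3.11}$$

Define $\pi_t=p_{\bar x_t}(u_t)$ and $\pi_i=p_{F\bar x_{i-1}}(u_i)$ for $t<i\le n$. Inside a block, $\pi_i=p_{\bar x_i}(u_i)$. At a block boundary $t<i<n$, the points $F\bar x_{i-1}$ and $\bar x_i$ lie in $K$ and are within $2\varepsilon^{a/2}$ of each other. Uniform continuity on $K$ and homogeneity then give, for small $\varepsilon$,

$$|\pi_i-p_{\bar x_i}(u_i)|\le\tfrac14e^{-\gamma}|u_i|.$$

Also, $F\bar x_i$ is obtained from a point of $K$ by at most $i+1-t$ iterations. Thus (3.8) and (3.11) imply

$$\pi_{i+1}\ge e^\gamma\pi_i+\tfrac14|u_i|-C_\gamma\sigma e^{\gamma(i-t)/2}(\nu_i+\nu_i').$$

Multiply by $e^{-\gamma(i+1-t)}$ and sum:

$$\frac14\sum_{i=t}^{n-1}e^{-\gamma(i+1-t)}|u_i|\le e^{-\gamma(n-t)}\pi_n-\pi_t+2C_\gamma L\sigma.$$

We have $|\pi_n|\le C_\gamma$, because $F\bar x_{n-1}\in K$ and $M$ is bounded. We have $|\pi_t|\le C_\gamma\sigma$, because $\bar x_t\in K$ and $U_k=U_k'$. By (3.7), the right side is at most $C_\gamma\sigma$. Retaining the term $i=t+m$ gives

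$$|x'_{t+m}-x_{t+m}|\le C_\gamma\sigma e^{\gamma m}.$$

Therefore, on $\Omega_0$, the conditioning variables in (3.10) leave at most $(C_\gamma e^{\gamma m})^d$ possible values of $U_{k+1}$.

On $\Omega_0^c$, use $Z=U_{k+1}-\lfloor F^m\hat x_k/\sigma\rfloor$, which together with $U_k$ determines $U_{k+1}$. By (2.2), $\mathbb E|Z|\le Ce^{Cm}$. Every $\mathbb Z^d$-valued variable satisfies $H(Z)\le d\log(1+\mathbb E|Z|)+C$. With $\theta=\mathbb P(\Omega_0^c)\le\gamma$, we obtain

$$\theta H(Z\mid\Omega_0^c)\le\theta\big[d\log(1+Ce^{Cm}/\theta)+C\big]\le C\gamma m+C.$$

Revealing the indicator of $\Omega_0$ costs at most $\log2$. This proves (3.10).

*Step 4: comparison of the two scales.* Let $N$ be a positive integer and $N'=N\ell/m$. The Markov property gives

$$H(U_1,\dots,U_{N'}\mid U_0)\ge N'H(U_1\mid x_0).$$

By the chain rule and (3.10), the left side is at most

$$H(V_0,\dots,V_{N+B-1})+N'(C\gamma m+C_\gamma).$$

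By (3.9), the first of these terms is at most

$$H\big(A_0^{(N+B)\ell-1}\big)+2\gamma(N+B)\ell.$$

Divide by $N\ell$ and let $N\to\infty$. For small $\varepsilon$,

$$h_\varepsilon(\mathcal P)\ge\frac1mH(U_1\mid x_0)-C\gamma-\frac{C_\gamma}m.$$

Let $\varepsilon\to0$ and then $m\to\infty$. Since $\mathcal P$ does not depend on $m$, Lemma 3.1 gives $\liminf h_\varepsilon(\mathcal P)\ge\Lambda_R-C\gamma$. Finally, $\gamma$ can be arbitrarily small. ∎

The polynomial scale in (A2) lets one reference orbit serve for a time proportional to $\log(1/\varepsilon)$. A bounded number of reference orbits then covers the time needed to amplify the noise. This is why measurable dependence of the Oseledets spaces suffices.

**Corollary 3.4.** *If (A1) and (A2) hold and the plant is stabilizable, then $h(\mu)=\Lambda$. Consequently, $\mu$ has absolutely continuous conditional measures on its unstable manifolds.*

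**Proof.** The equality follows from (2.4) and (3.3). For an invariant measure of a $C^2$ diffeomorphism of a compact manifold, it is equivalent to the stated absolute continuity (Ledrappier and Young, 1985). ∎

## 4. Fundamental Limitations of Filtering

### 4.1 General Filtering Limits

**Theorem 4.1.** *For the filtering system (2.1) under (A1) and (A2),*

$$\bar I_0-\big(h(\mu)-\Lambda_R\big)\le\liminf_{\varepsilon\to0}\bar I_\varepsilon\le\limsup_{\varepsilon\to0}\bar I_\varepsilon\le\bar I_0, \tag{4.1}$$

*where $0\le h(\mu)-\Lambda_R\le\Lambda-\Lambda_R$. In particular, for a stabilizable plant and every continuous output,*

$$\lim_{\varepsilon\to0}\bar I_\varepsilon=\bar I_0,\qquad \lim_{\varepsilon\to0}\mathrm{mse}_\varepsilon(\infty)=\mathrm{mse}_0(\infty).$$

**Proof.** For every $t$, Lemma 2.3 gives $\limsup2\bar I_\varepsilon\le\mathrm{mse}_0(t)$. Letting $t\to\infty$ proves the upper bound.

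For the lower bound, take a regular partition. Splitting $[0,kn]$ into $k$ blocks gives

$$I(y_0^{kn};x)\ge H(A_0^{kn-1})-kH(A_0^{n-1}\mid y_0^n).$$

Thus, for every $\varepsilon\ge0$,

$$\bar I_\varepsilon\ge h_\varepsilon(\mathcal P)-\frac1nH(A_0^{n-1}\mid y_0^n). \tag{4.2}$$

Let $\delta(\mathcal P)$ be the largest oscillation of $z\circ\phi_t$, $0\le t\le1$, on a cell. At $\varepsilon=0$, the labels determine the output to within $\delta(\mathcal P)$. Hence (2.6) and (2.7) give, at $\varepsilon=0$,

$$\frac1nH(A_0^{n-1}\mid y_0^n)\le\frac1nH(A_0^{n-1})-\bar I_0+\frac{\delta(\mathcal P)^2}2. \tag{4.3}$$

Let $\varepsilon\to0$ in (4.2), use Lemma 2.3 and (4.3), and then let $n\to\infty$. We obtain

$$\liminf\bar I_\varepsilon\ge\bar I_0+\liminf h_\varepsilon(\mathcal P)-h(\mu)-\frac{\delta(\mathcal P)^2}2.$$

Refining $\mathcal P$ does not decrease $h_\varepsilon(\mathcal P)$ and makes $\delta(\mathcal P)$ arbitrarily small. Theorem 3.3 now proves (4.1). The remaining assertions follow from (2.4), (2.6) and (3.3). ∎

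To vary the signal-to-noise ratio, let $\bar I_\varepsilon(s)$ be the rate when $z$ is replaced by $\sqrt s\,z$. The steady-state MS error in estimating $z$ is then $2\bar I_\varepsilon(s)/s$. A channel with smaller $s$ is a degraded version of one with larger $s$. Hence $\bar I_\varepsilon(s)$ is nondecreasing in $s$, and $\bar I_\varepsilon(s)/s$ is nonincreasing.

**Lemma 4.2.** *Under (A1), for any invariant probability measure $\mu$ and any observable output, $\bar I_0(s)\uparrow h(\mu)$ as $s\to\infty$. If $h(\mu)>0$, then $\bar I_0(s)>0$ for every $s>0$.*

**Proof.** At $\varepsilon=0$, inequalities (4.2) and (4.3) use only the invariance of $\mu$. Since conditional entropy is nonnegative, (4.3) gives $\bar I_0(s)\le h(\mu)$. For fixed $t$, stationarity gives

$$H(A_0^{n-1}\mid y_0^n)\le nH(A_0\mid y_0^t)+(t+1)\log|\mathcal P|.$$

So (4.2) implies $\bar I_0(s)\ge h_0(\mathcal P)-H(A_0\mid y_0^t)$.

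By observability, the integrals $\int_0^\tau z(x_u)\,du$, for rational $\tau>0$, determine $x_0$. Thus $A_0$ can be recovered from finitely many of them, with arbitrarily small error probability, by a rule that is continuous almost everywhere. The variables $(y_\tau-y_0)/\sqrt s$ converge to these integrals. Fano's inequality makes $H(A_0\mid y_0^t)$ arbitrarily small for suitable $t$ and large $s$. Taking the supremum over regular $\mathcal P$ proves the limit. Positivity follows because $\bar I_0(s)/s$ is nonincreasing. ∎

### 4.2 Filtering Limits in Stabilizable and Observable Systems

The next result extends convergence from the output to the state. It also shows that the memory needed for nearly optimal filtering stays bounded as $\varepsilon\to0$. The passage from output prediction to state estimation follows ideas of Chigansky and Liptser (2006) and van Handel (2009a).

**Proposition 4.3.** *Assume (A1), (A2), stabilizability and observability. For every continuous function $g$ on $M$,*

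$$\lim_{T\to\infty}\limsup_{\varepsilon\to0}\mathbb E\big|\mathbb E[g(x_0)\mid y_{-\infty}^0]-\mathbb E[g(x_0)\mid y_{-T}^0]\big|^2=0. \tag{4.4}$$

*The steady-state MS error in estimating $g(x_0)$ converges to its noise-free value.*

**Proof.** Past and future measurement increments are independent given the state path. For $T'>T$, the chain rule and (2.5) therefore give

$$\begin{aligned}I(y_0^t;y_{-T'}^0\mid y_{-T}^0)&=I(y_0^t;x\mid y_{-T}^0)-I(y_0^t;x\mid y_{-T'}^0)\\&\le\frac t2\big[\mathrm{mse}_\varepsilon(T)-\mathrm{mse}_\varepsilon(\infty)\big].\end{aligned}$$

Let $k$ be a step function supported in $[0,t]$, and put $G=\exp(\mathrm i\int_0^tk^\top dy)$. Pinsker's inequality, followed by $T'\to\infty$, yields

$$\mathbb E\big|\mathbb E[G\mid y_{-\infty}^0]-\mathbb E[G\mid y_{-T}^0]\big|^2\le t\big[\mathrm{mse}_\varepsilon(T)-\mathrm{mse}_\varepsilon(\infty)\big].$$

By Lemma 2.3 and Theorem 4.1, the right side tends to zero when $\varepsilon\to0$ and then $T\to\infty$.

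By the Markov property and (2.2),

$$\mathbb E[G\mid x_0,y_{-\infty}^0]=e^{-\frac12\int|k|^2}g_k(x_0)+o(1)$$

uniformly, where $g_k(x)=\exp(\mathrm i\int_0^tk(\tau)^\top z(\phi_\tau x)\,d\tau)$. Hence (4.4) holds for each $g_k$. These functions span a unital algebra that is closed under conjugation and, by observability, separates points. The Stone–Weierstrass theorem gives (4.4) for all continuous $g$.

The expectation in (4.4) is the difference between the errors with memory $T$ and with infinite memory. The last assertion follows from Lemma 2.3 and martingale convergence at $\varepsilon=0$. ∎

When the measurement noise is also small, the linear formula reappears with Lyapunov exponents in place of poles.

**Proposition 4.4.** *Under the assumptions of Proposition 4.3, let $z$ be Lipschitz. If $s\to\infty$ and $s\varepsilon\to0$, then $\bar I_\varepsilon(s)\to\Lambda$. Equivalently, the steady-state MS error in estimating $z$ is $(2\Lambda+o(1))/s$.*

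**Proof.** Monotonicity in $s$, Theorem 4.1, Lemma 4.2 and Corollary 3.4 give $\liminf\bar I_\varepsilon(s)\ge\Lambda$.

For the upper bound, apply (2.7) to the variables $U_k$, estimating $x_t$ by $\phi_{t-km}(\hat x_k)$ on $[km,(k+1)m)$. By (2.2),

$$\bar I_\varepsilon(s)\le\frac1mH(U_1\mid U_0)+O_m(s\varepsilon).$$

By (2.3), the conditional second-moment matrix of $(x_m-F^m\hat x_0)/\sigma$ given $U_0$ is at most

$$2d\big[DF^m(DF^m)^\top+W_m\big](\hat x_0)+o(1)I.$$

Put $J_j(x)=DF^j(F^{-j}x)$ and $\Sigma_m=I+\sum_{j=0}^mJ_jJ_j^\top$. Splitting the Gramian into unit time intervals bounds the displayed matrix by $C\Sigma_m(F^m\hat x_0)$. Add an independent uniform vector on $[0,1)^d$ to $U_1$ and apply the Gaussian maximum-entropy bound. Since $\mu$ is invariant,

$$\limsup_{\varepsilon\to0}H(U_1\mid U_0)\le\frac12\int\log\det\Sigma_m\,d\mu+C.$$

The maps $J_j^\top$ form a cocycle over $F^{-1}$ with exponents $\lambda_i(x)$. For almost every $x$, choose a tangent basis $e_i$ with $j^{-1}\log|J_j^\top e_i|\to\lambda_i(x)$. Hadamard's inequality in this basis gives

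$$\limsup_{m\to\infty}\frac1{2m}\log\det\Sigma_m(x)\le\sum_i\max\{\lambda_i(x),0\}.$$

The functions $(2m)^{-1}\log\det\Sigma_m$ are uniformly bounded. The reverse Fatou lemma completes the proof. ∎

### 4.3 Systems in Which Process Noise Removes the Limitation

Process noise can make a chaotic plant retrace an orbit segment that the filter has already seen. Related reversal mechanisms appear in the discontinuous Lyapunov exponents of Kifer (1982) and in random walks in random scenery (Kalikow, 1982). Matsumoto and Tsuda (1983) observed noise-induced order numerically at positive noise levels.

Let $\mathcal S$ be the unit tangent bundle of a closed oriented surface of curvature $-1$. Its geodesic vector field $X$ is analytic. The flow $\psi_t$ of $X$ preserves volume, with entropy $1$ and exponents $1,0,-1$. Consider plants with state $(\xi,q)\in\mathcal S\times Q$, where $Q$ is a torus and $q$ evolves autonomously. The drift of $\xi$ is $\omega(q)X(\xi)$, with $\omega$ smooth. Put

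$$\tau_t=\int_0^t\omega(q_u)\,du.$$

**Lemma 4.5.** *Assume (A1). Suppose that $\mu_\varepsilon$ converges weakly to a law whose $q$-marginal is concentrated on equilibria. Suppose also that, for every $J\ge1$, there is $\Theta=\Theta(\varepsilon)\to\infty$ such that*

$$\mathbb P\Big(\sup_{0\le t\le J\Theta}|\tau_t|\le\Theta\Big)\to1,\qquad \sup_{0\le t\le J\Theta}|\xi_t-\psi_{\tau_t}(\xi_0)|\to0\ \text{ in probability}. \tag{4.5}$$

*Then $\bar I_\varepsilon\to0$ for every continuous output.*

**Proof.** Fix $J$ and an integer $m\ge2$. Choose $C_1$ so that $\psi_\tau$ is $C_1e^{C_1|\tau|}$-Lipschitz. Let $U$ record $\xi_0$ to precision $e^{-(C_1+1)\Theta}$, and each pair $(q_{km},\tau_{km})$ with $0\le km\le J\Theta$ to precision $m^{-2}$. Successive values of $\tau_{km}$ differ by at most $Cm$. Hence

$$H(U)\le C\Theta+C(J\Theta/m+1)\log m.$$

Use hats for the recorded values. On $[km,(k+1)m)$, estimate $q_t$ by $\hat q_{km}$ and $\xi_t$ by $\psi_{\hat\tau_t}(\hat\xi_0)$, where

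$$\hat\tau_t=\hat\tau_{km}+(t-km)\,\omega(\hat q_{km}).$$

By the first hypothesis and (2.2), the oscillation of $q$ over an interval of length $m$ tends to zero in probability. Together with (4.5), this shows that the state error at time $t$ is at most $C/m$ with probability tending to one, uniformly in $t\le J\Theta$.

Let $\delta_z$ be the modulus of continuity of $z$. From (2.6) and (2.7),

$$\limsup\bar I_\varepsilon\le\frac CJ+\frac{C\log m}m+\frac12\delta_z(C/m)^2.$$

Let $J,m\to\infty$. ∎

**Proposition 4.6.** *On $\mathcal S\times(\mathbb R/2\pi\mathbb Z)$, consider*

$$d\xi_t=\cos(q_t)X(\xi_t)\,dt,\qquad dq_t=\sqrt\varepsilon\,dw_t,$$

*with $\mu_\varepsilon=\mu$ the normalized volume and $z$ any embedding. Then (A1) and (A2) hold, $\Lambda_R=0$, and $h(\mu)=\Lambda=2/\pi$. For every $s>0$,*

$$\lim_{\varepsilon\to0}\bar I_\varepsilon(s)=0<\bar I_0(s).$$

*The gap tends to $h(\mu)-\Lambda_R$ as $s\to\infty$.*

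**Proof.** Both vector fields preserve volume, so (A2) holds. The noise-free flow is $\phi_t(\xi,q)=(\psi_{t\cos q}\xi,q)$. Its entropy and its mean positive exponent both equal the mean of $|\cos q|$. The subspace $R$ lies in the span of $X$ and $\partial_q$, on which $D\phi_t$ grows at most linearly. Thus $\Lambda_R=0$.

For $\varepsilon>0$, we have $\xi_t=\psi_{\tau_t}(\xi_0)$ exactly. Brownian motion on the circle is ergodic, so $\tau_t/t\to0$ almost surely. Hence (4.5) holds if $\Theta(\varepsilon)$ is large enough. Lemmas 4.2 and 4.5 complete the proof. ∎

Thus (1.1) can fail even when the stationary law does not depend on $\varepsilon$, and the noise-free error need not be the lowest achievable one. The chain-rule inequality in Theorem 4.3 of Wan et al. (2022) is unaffected, since it compares two rates at the same value of $\varepsilon$.

The second example has nondegenerate noise. Its stationary law concentrates at saddles, as for the figure-eight attractor discussed by Cowieson and Young (2005).

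**Proposition 4.7.** *There is a real-analytic plant on $\mathcal S\times\mathbb T^2$, whose noise fields span every tangent space, with the following properties.*

*(i) There are an invariant law $\mu$ and couplings $(x,o)$ of $\mu_\varepsilon$ and $\mu$ such that $\mathbb P(|x-o|>r_\varepsilon)\to0$ whenever $\log r_\varepsilon/\log\varepsilon\to0$.*

*(ii) For every embedding $z$ and every $s>0$, we have $\lim_{\varepsilon\to0}\bar I_\varepsilon(s)=0<\bar I_0(s)$. Moreover, $h(\mu)<\Lambda$.*

**Proof.** See Appendix A. ∎

Therefore the radius $\varepsilon^a$ in (A2) cannot be replaced by any radius of the form $\varepsilon^{o(1)}$, either in Theorem 4.1 or in Corollary 3.4.

## 5. Conclusions

For smooth plants on compact manifolds whose stationary laws converge at a polynomial scale, stabilizability of the linearization justifies the noise-free model as a limit of steady-state filtering. Without stabilizability, vanishing process noise can lower the information rate, by at most the sum of the unreachable positive exponents.

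Stabilizability is proved sufficient, and is not claimed to be necessary for each individual plant. For dissipative plants, (A2) must be verified separately. Noncompact state spaces and rates of convergence are not treated here.

## Appendix A: Proof of Proposition 4.7

Put $\Psi(q)=\sin q_1\sin q_2$ on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. Write $\mathcal S=\Gamma\backslash\mathrm{PSL}_2(\mathbb R)$, and let $X_1,X_2,X_3$ be a basis of left-invariant fields. These are analytic and preserve volume. For a small constant $\beta>0$, consider

$$\begin{aligned}d\xi_t&=\beta\cos q_1\cos q_2\,X(\xi_t)\,dt+\sigma\sum_{j=1}^3X_j(\xi_t)\circ dw_t^j,\\ dq_t&=\big[(\partial_2\Psi,-\partial_1\Psi)-\nabla(\Psi^2)\big]dt+\sigma\,d\tilde w_t,\end{aligned}$$

where $\tilde w$ is an independent planar Brownian motion.

*The stationary law.* The Hamiltonian part of the $q$-drift preserves both area and $\Psi$. Given $q$, the stochastic flow of $\xi$ preserves volume. The stationary law is therefore the product of volume and the density proportional to $e^{-2\Psi^2/\varepsilon}$.

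Let $\rho_i=\operatorname{dist}(q_i,\pi\mathbb Z)$ and $L_\varepsilon=\log(1/\varepsilon)$. Since $|\Psi|$ is comparable to $\rho_1\rho_2$, the integral $\int e^{-2\Psi^2/\varepsilon}dq_2$ is comparable to $\min\{1,\sigma/\rho_1\}$. The normalizing constant is then comparable to $\sigma L_\varepsilon$. For small $\varepsilon$, each $\rho_i$ thus has density at most

$$\frac C{L_\varepsilon}\min\{1/\sigma,\,1/\rho\}. \tag{A.1}$$

In particular, $\mathbb P(\rho_i>r)\le C\log(2/r)/L_\varepsilon$ for $0<r\le1$.

Let $o$ be obtained from $(\xi,q)$ by moving $q$ to the nearest point of $\{0,\pi\}^2$. By periodicity, its law $\mu$ is volume times the uniform law on these four points. They are equilibria of the $q$-drift, so $\mu$ is invariant. This proves (i).

At each of the four points, the $q$-linearization has eigenvalues $\pm1$ and $\xi$ follows $\pm\beta X$. Hence $h(\mu)=\beta$ and $\Lambda=1+\beta$. Lemma 4.2 gives $\bar I_0(s)>0$.

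*The range of $\tau_t$.* Define

$$G(q)=\tfrac12\log(\sin^2q_1+\varepsilon),\qquad \vartheta(q)=\sin^2q_2+\frac{\varepsilon}{\sin^2q_1+\varepsilon}.$$

By (A.1), $\mathbb E\vartheta\le C/L_\varepsilon$. The drift of $q_1$ is $\sin q_1\cos q_2-2\sin q_1\cos q_1\sin^2q_2$. Also,

$$\partial_1G=\frac{\sin q_1\cos q_1}{\sin^2q_1+\varepsilon},\qquad \varepsilon|\partial_1G|^2\le\vartheta,\qquad \varepsilon|\partial_1^2G|\le3\vartheta.$$

Itô's formula gives

$$dG(q_t)=\big[\cos q_1\cos q_2+O(\vartheta)\big]dt+dN_t,$$

where $N$ is a martingale with $d\langle N\rangle_t\le\vartheta\,dt$.

Fix $J$ and put $\Theta=\beta L_\varepsilon$. On $[0,J\Theta]$, the integral of $\vartheta$ has bounded expectation. By Doob's inequality, $\sup|N_t|$ is bounded in probability. The oscillation of $G$ is at most $L_\varepsilon/2+1$. Therefore

$$\sup_{0\le t\le J\Theta}|\tau_t|\le\beta L_\varepsilon/2+O_{\mathbb P}(1),$$

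which proves the first condition in (4.5).

*The effect of the noise on $\xi$.* Condition on a path of $q$ for which $|\tau_t|\le\Theta$ on $[0,J\Theta]$. The process $\zeta_t=\psi_{-\tau_t}(\xi_t)$ satisfies

$$d\zeta_t=\sigma\sum_j(\psi_{\tau_t}^*X_j)(\zeta_t)\circ dw_t^j.$$

The pulled-back fields have $C^1$ norm at most $Ce^{C\Theta}=C\varepsilon^{-C\beta}$, with $C$ independent of $\beta$. Convert to Itô form and apply Doob's inequality. For small $\beta$,

$$\sup_{0\le t\le J\Theta}|\zeta_t-\xi_0|=O_{\mathbb P}\big(\varepsilon^{1/2-C\beta}L_\varepsilon\big).$$

Applying $\psi_{\tau_t}$ multiplies this bound by at most $C\varepsilon^{-C\beta}$. Choose $\beta$ with $2C\beta<1/2$. Then the second condition in (4.5) holds for every $J$, and Lemma 4.5 gives $\bar I_\varepsilon(s)\to0$. ∎
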